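# Feature Hierarchies Determine the Bayes Regret of Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge of a user population can reduce the exploration that a recommender system needs. We determine by how much. For every prior on linear user preferences with a known intercept, we characterize the optimal Bayes regret under worst-case action sets, up to logarithmic factors and an additive $\sqrt T$. It equals the cost of the best coarse-to-fine feature hierarchy, which is a rate-distortion function taken modulo subspaces. Thompson sampling attains this value for every prior. We also determine the price of learning the prior from $N\ge 2D^2T$ sampled user profiles, in dimension $D$ and over $T$ rounds. The best ratio to the Bayes regret is $1+\sqrt{\min\{D,\sqrt T\}/\log N}$, up to logarithmic factors in $D$ and $T$.

## 1. Introduction

A recommender system that learns from feedback must spend some recommendations on exploration, and every new user pays this cost again. In the linear bandit model with $D$ features and $T$ rounds, the cost is about $D\sqrt T$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

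Yue, Hong & Guestrin (2012) asked how to lower this cost when users come from a population $\mathcal W$, of which the system has seen some sample profiles. They proposed a feature hierarchy: explore a low-dimensional subspace first, and the full space only as needed. Their experiments support the idea. However, their regret theorem retains a term of order $D\sqrt T$, and it does not say whether a different use of prior knowledge would do better.

Later bounds for general priors multiply one dimension by one entropy (Russo & Van Roy, 2016; Dong & Van Roy, 2018). They can be polynomially loose. To our knowledge, matching lower bounds have been available only for special priors, such as Gaussians.

We solve the problem for all populations with an intercept, with three results.

- A hierarchy with about $\log D$ levels, each pairing a subspace with a code, gives a regret bound in which each dimension multiplies only the entropy left *outside* the previous subspace (Theorem 1).
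- For every population, no algorithm does substantially better than the best hierarchy. Consequently Thompson sampling is nearly optimal prior by prior, under worst-case action sets (Theorem 2).
- Hierarchies can be constructed from sample profiles at the optimal rate. Approaching the Bayes regret for all populations takes exponentially many profiles (Theorem 3).

The main difficulty is the lower bound. We cannot choose a convenient hard prior, and the action sets may not look at the user. We construct action sets that keep an *arbitrary* posterior from collapsing onto a low-dimensional subspace.

## 2. The Learning Problem

Let $D,T\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^D$. A user has preferences $w\in\mathbb B$. In each round $t=1,\dots,T$:

- The system receives a finite menu $\mathcal X_t\subset\mathbb B$ and recommends some $x_t\in\mathcal X_t$.
- The user returns $y_t\in\{-1,1\}$ with conditional mean $\langle w,x_t\rangle$.

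Feedback in $[-1,1]$ reduces to this case by random rounding. A *menu rule* chooses $\mathcal X_t$ as a function of past menus, actions and feedback. It does not see $w$. The regret is

$$R_T(w)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle w,x\rangle-\langle w,x_t\rangle\Big).$$

For a population $\mathcal W$, meaning a distribution on $\mathbb B$, we study

$$R^*_T(\mathcal W)=\sup_{\text{menu rules}}\ \inf_{\text{algorithms}}\ \mathbb E_{w\sim\mathcal W}R_T(w).$$

We say that $\mathcal W$ *has an intercept* if the first coordinate of $w$ is always $1/2$. Items can then carry a baseline appeal that is known and shared by all users. Only our lower bounds use this assumption, and Section 6 shows that it cannot simply be dropped.

**Notation.** Let $\Lambda=\lceil\log_2(DT)\rceil+2$. The letters $C,c$ denote positive absolute constants. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\approx b$ when this holds in both directions. Entropy $H$ is in nats. The orthogonal projections onto $V$ and $V^\perp$ are $P_V$ and $P_V^\perp$.

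## 3. Feature Hierarchies

Suppose that users vary freely over a few popular topics, and that each also follows one of many niche topics. The popular part has high entropy and low dimension. The niche part has low entropy and high dimension. A good analysis should never multiply the high entropy by the high dimension.

Let $L=\lfloor\log_2D\rfloor+1$. A *feature hierarchy* consists of:

- subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_L=\mathbb R^D$ with $\dim V_\ell<2^\ell$;
- for each $\ell<L$, a finite codebook $\mathcal Z_\ell\subset\mathbb R^D$, a positive probability vector $q_\ell$ on it, and a Borel map $z_\ell:\mathbb B\to\mathcal Z_\ell$.

We set $z_L\equiv0$. The codeword $z_\ell(w)$ describes the part of $w$ that lies outside $V_\ell$. Its *residual* is

$$\varepsilon_\ell(w)=\operatorname{dist}(w-z_\ell(w),V_\ell).$$

### 3.1. The Complexity of a Population

For real $d,\varepsilon>0$, define

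$$h_d(\mathcal W,\varepsilon)=\inf\big\{H(z(w)):\ \dim V<d,\ \ \mathbb E\operatorname{dist}(w-z(w),V)\le\varepsilon\big\}.$$

The infimum is over subspaces $V$ and finite-valued Borel maps $z$, with $w\sim\mathcal W$. This is the cost of describing a user when fewer than $d$ directions, common to all users, are free. Put

$$\Gamma(\mathcal W,\varepsilon)=\sup_{d>0}\ d\,h_d(\mathcal W,\varepsilon),\qquad 
\Psi_T(\mathcal W)=\inf_{\varepsilon>0}\Big\{T\varepsilon+\sqrt{T\,\Gamma(\mathcal W,\varepsilon)}\Big\}.$$

## 4. Algorithm & Main Results

We use two algorithms. *Thompson sampling* draws a user from the posterior under $\mathcal W$ and recommends that user's best item. It needs no hierarchy as input.

Algorithm 1 takes a hierarchy and needs no prior. It maintains weights $q_{t,\ell}$ on each codebook. In each round it solves a convex feasibility problem for an action distribution $p$ and update rules $q'_\ell(\cdot\mid x,y)$. The requirement is that, for all $w\in\mathbb B$,

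$$\max_{x\in\mathcal X_t}\langle w,x\rangle-\mathbb E_{x\sim p}\langle w,x\rangle
\le10\Lambda^2\Delta+\sum_{\ell<L}\left[\frac{2^\ell}{\Delta}\,\mathbb E\log\frac{q'_\ell(z_\ell(w)\mid x,y)}{q_{t,\ell}(z_\ell(w))}+12\varepsilon_\ell(w)\right].\tag{1}$$

Here $x\sim p$, and $y$ is the feedback of user $w$ on $x$.

> **Algorithm 1** (exploring with a hierarchy)
>
> 1. **Input:** a hierarchy and $\Delta\ge1/T$. Set $q_{1,\ell}=q_\ell$.
> 2. For $t=1,\dots,T$:
>    - Find $p$ and positive probability vectors $q'_\ell(\cdot\mid x,y)$ satisfying (1).
>    - Recommend $x_t\sim p$ and observe $y_t$.
>    - Set $q_{t+1,\ell}=q'_\ell(\cdot\mid x_t,y_t)$.

**Theorem 1.** *Fix a hierarchy and $\Delta\ge1/T$, and let*

$$B(w)=10\Lambda^2\Delta T+\sum_{\ell<L}\left[\frac{2^\ell}{\Delta}\log\frac1{q_\ell(z_\ell(w))}+12T\varepsilon_\ell(w)\right].$$

*(a) For every population and menu rule, Thompson sampling has Bayes regret at most $\mathbb E B(w)$.*

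*(b) Problem (1) is always feasible. Algorithm 1 satisfies $R_T(w)\le B(w)$ for every $w\in\mathbb B$, even if the menus depend on $w$.*

Our main result is that the best such bound is essentially the truth.

**Theorem 2.** *For every population and menu rule, Thompson sampling has Bayes regret at most $C\Lambda^2(\Psi_T(\mathcal W)+\sqrt T)$. So does Algorithm 1 with a suitable hierarchy. Conversely, for every population with an intercept,*

$$\Psi_T(\mathcal W)\le C\Lambda^7\big(R_T^*(\mathcal W)+\sqrt T\big).$$

*In particular, for such populations, $R^*_T(\mathcal W)+\sqrt T\approx\Psi_T(\mathcal W)+\sqrt T$.*

Theorem 1 and the upper bound of Theorem 2 are proved in Appendix A. The lower bound is proved in Appendix B. Together they also show that letting the menus depend on the user changes the value by no more than these factors.

To see the difficulty in the lower bound, suppose that $\mathcal W$ is a mixture of exponentially many low-dimensional segments. It has high dimension at first. But a learner might identify the segment cheaply and then explore only a few directions.

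We first show that a population with large $\Psi_T$ contains segments that have high entropy and point in many directions. We then track the posterior average of the projections onto the segments. In each round, only a few feature directions can change this average quickly, and the menu omits them. The posterior therefore stays high-dimensional until the learner has paid for a substantial part of a segment's entropy.

## 5. Constructing Feature Hierarchies

Now suppose that $\mathcal W$ is unknown. A *learner* receives $N$ independent profiles from $\mathcal W$ and then serves a new user drawn from $\mathcal W$.

We use the first $n=\lfloor N/2\rfloor$ profiles $w_1,\dots,w_n$ as codewords, with code lengths $\lambda_1=1/D$ and $\lambda_j=4\Lambda\log j$ for $j\ge2$. A *candidate* consists of subspaces $(V_\ell)$ as in Section 3, a level $a\in\{0,\dots,L\}$, and a dyadic $\Delta\in[1/T,1]$. Its cost at level $\ell$ is

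$$c_\ell(w)=\min_{j\le n}\Big\{\frac{2^\ell\lambda_j}{\Delta}+12T\operatorname{dist}(w-w_j,V_\ell)\Big\}.$$

For $\ell<a$ we also allow a user to be described by a profile plus a grid point of $V_a$. Accordingly, we replace $c_\ell(w)$ by its minimum with

$$\min_{j\le n}\Big\{\frac{2^\ell(\lambda_j+4\Lambda2^a)}{\Delta}+12T\operatorname{dist}(w-w_j,V_a)+12\Big\}.\tag{2}$$

The total cost is $\operatorname{cost}(w)=\min\{2T,\ 10\Lambda^2\Delta T+\sum_{\ell<L}c_\ell(w)\}$.

> **Algorithm 2** (learning a hierarchy)
>
> 1. Take a smallest set of candidates whose cost functions approximate those of all candidates within $1$ on $\mathbb B$.
> 2. Select the one with the least average cost on the remaining $N-n$ profiles.
> 3. Run Algorithm 1 with the corresponding hierarchy (Appendix C).

**Theorem 3.** *Let $N\ge2D^2T$, and define*

$$\rho(b)=b+\min\left\{\Big(\frac{b^2}{\log N}\Big)^{2/3},\ \ b\sqrt{\frac D{\log N}},\ \ D\sqrt T,\ \ T\right\}.$$

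*(a) For every population and menu rule, Algorithm 2 has expected regret $\lesssim\rho(\Psi_T(\mathcal W)+\sqrt T)$.*

*(b) Let $\sqrt T\le b\le\min\{T,D\sqrt T\}$. For every learner, there are a population with an intercept and $\Psi_T(\mathcal W)\le b$, and a menu rule, for which the expected regret $R$ satisfies $R+\sqrt T\gtrsim\rho(b)$.*

The hidden factors do not depend on $N$. The proof is in Appendix C.

Let $K=\min\{D,\sqrt T\}$. We always have $\rho(b)/b\le1+\sqrt{K/\log N}$, and equality holds at $b=\sqrt{KT\log N}$ when $\log N\le K$. So, with $\sqrt T$ added to both regrets, the best ratio to the Bayes regret is $\approx1+\sqrt{K/\log N}$. A polylogarithmic ratio is achievable exactly when $\log N\gtrsim K$.

## 6. Examples

Let $\mathcal U_K$ be the population with an intercept that is uniform on the ball of radius $1/2$ in the next $K$ coordinates, and zero elsewhere. Assume $K\le\sqrt T$. In both examples, upper bounds on $h_d$ come from $1/T$-nets.

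**Stereotypical and atypical users.** Let $\mathcal W=(1-\delta)\mathcal U_K+\delta\,\mathcal U_{D-1}$, with $1/T\le\delta\le1/2$. At distortion $1/T$ we have $h_d\lesssim K+\delta D$ for all $d$, and $h_d\lesssim\delta D$ for $d>K+1$. Alternatively, we can ignore the atypical users at extra distortion $\delta$. Lemma 4 gives the matching lower bound, so

$$R^*_T(\mathcal W)+\sqrt T\approx K\sqrt T+\min\{\delta T,\ D\sqrt{\delta T}\}.$$

Thus a fraction $\delta$ of atypical users costs a fraction $\sqrt\delta$ of full exploration.

This is where the intercept matters. If the stereotypical users are replaced by $w=0$, they incur no regret, and the Bayes regret is $\lesssim\delta D\sqrt T$. But $\Psi_T$ retains the term $\min\{\delta T,D\sqrt{\delta T}\}$.

**Popular and niche topics.** Add to $\mathcal U_K$ the vector $e_j/2$, where $j$ is uniform over the remaining $m=D-K-1$ coordinates. Assume $K\le D/2$ and $D\le T$. At distortion $1/T$ we have $h_d\lesssim K$ for all $d$, and $h_d\le\log D$ for $d>K+1$. This gives

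$$R^*_T(\mathcal W)+\sqrt T\approx K\sqrt T+\sqrt{DT}.$$

For the lower bound, Lemma 4 gives the first term. Proposition 1 gives the second, because for $m\ge8$ an affine subspace of dimension below $m/8$ comes within $1/16$ of fewer than half of the points $e_j/2$. Multiplying the full dimension by the full entropy would give $\sqrt{DKT}$.

## 7. Related Work

The problem and the coarse-to-fine idea come from Yue, Hong & Guestrin (2012). Jun et al. (2019) exploit a known bound on the residual by regularizing the complement of a subspace. Lemma 1 uses a similar regularizer.

Our upper bound builds on the information ratio of Russo & Van Roy (2016) and its rate-distortion form (Dong & Van Roy, 2018). The decoupling step follows Zhang (2022) and Neu et al. (2022). Gouverneur et al. (2024) chain over resolutions of the action space, whereas we chain over subspaces of the parameter space. Algorithm 1 is an instance of exploration by optimization (Lattimore & György, 2021; Xu & Zeevi, 2023), with one potential per level.

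Rusmevichientong & Tsitsiklis (2010) and Zhu, Duchi & Van Roy (2026) prove Bayesian lower bounds for Gaussian priors. Hong et al. (2022) point to the lack of matching lower bounds in hierarchical models. The decision-estimation coefficient applies to general model classes, but its upper and lower bounds differ by an estimation term (Foster et al., 2021; Chen et al., 2024). In the linear case that term can be as large as $D$.

Our menu rule borrows several ideas. Jin (2026) uses adaptive menus to exploit the remaining uncertainty of a Gaussian posterior. Making exploration costly by offering a safe action is familiar from Lattimore (2015). The Frobenius potential is inspired by stochastic localization (Eldan, 2013; Lee & Vempala, 2017). Blocking a few directions of a random walk is a technique from discrepancy theory (Lovett & Meka, 2015).

Basu et al. (2021) and Peleg et al. (2022) learn bandit priors within Gaussian families. Rimon et al. (2022) use density estimation for general task distributions, with sample bounds exponential in the dimension. Theorem 3 gives matching bounds on regret for linear bandits. Its code, which names the first matching sample, goes back to Wyner & Ziv (1989).

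## 8. Conclusion

Up to logarithmic factors and an additive $\sqrt T$, feature hierarchies capture everything that a population with an intercept offers to a linear contextual bandit under worst-case menus. They can be learned from profiles at the optimal rate.

We have not optimized the logarithms, and we make no claim of computational efficiency. The lower bound uses menus that react to feedback and may be exponentially large. The corresponding characterization for small or fixed menus is not settled here.

## Appendix A. Upper Bounds

Write $\|\xi\|_S^2=\xi^\top S\xi$.

**Lemma 1.** *Let $x,\xi$ be jointly distributed with $\|x\|\le1$ and $\|\xi\|\le2$. Let $S=\mathbb Exx^\top$, and let $\dim V\le d$ for an integer $d\ge1$. Then*

$$\mathbb E\langle x,\xi\rangle\le\sqrt{2d\Lambda\,\mathbb E\|\xi\|_S^2}+3\,\mathbb E\|P_V^\perp\xi\|+2/T.$$

*Proof.* Split the range of $\|P_V^\perp\xi\|$ into dyadic intervals, merging those below $2^{-\lceil\log_2T\rceil}$. There are at most $\Lambda$ intervals. The upper endpoint $s$ of the realized one satisfies $s\le2\|P_V^\perp\xi\|+1/T$.

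Fix the event $\mathcal A$ corresponding to one interval, with probability $\pi>0$. Put $S_{\mathcal A}=\mathbb E[xx^\top\mathbf 1_{\mathcal A}]\preceq S$ and $Q=(\pi/d)P_V^\perp+\gamma P_V$, where $\gamma>0$.

The matrix $S_{\mathcal A}^{1/2}Q^{-1}S_{\mathcal A}^{1/2}$ is a sum of two positive semidefinite matrices, one of rank at most $d$ and one of trace at most $d$. By Weyl's inequality, its eigenvalues $\lambda_i$ satisfy

$$\operatorname{tr}\big((S_{\mathcal A}+Q)^{-1}S_{\mathcal A}\big)=\sum_i\frac{\lambda_i}{1+\lambda_i}\le2d.$$

Apply Cauchy–Schwarz in the norm of $S_{\mathcal A}+Q$, and let $\gamma\to0$. This gives

$$\mathbb E[\langle x,\xi\rangle\mathbf 1_{\mathcal A}]\le\sqrt{2d\,\mathbb E[\|\xi\|_S^2\mathbf 1_{\mathcal A}]}+\sqrt2\,\pi s.$$

Sum over the intervals and apply Cauchy–Schwarz again. ∎

**Lemma 2.** *Fix a menu and any distribution of $w$. Let $x^*(w)$ be a best item, and let $x$ be an independent copy of $x^*(w)$, with feedback $y$. Put $I_\ell=I(z_\ell(w);y\mid x)$. For $\Delta\ge1/T$,*

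$$\mathbb E\langle w,x^*(w)-x\rangle\le9\Lambda^2\Delta+\sum_{\ell<L}\Big[\frac{2^\ell}\Delta I_\ell+12\,\mathbb E\varepsilon_\ell(w)\Big].$$

*Proof.* Let $m_\ell=\mathbb E[w\mid z_\ell(w)]$, so that $m_L=\mathbb Ew$. Let $\xi_\ell=m_\ell-m_{\ell+1}$. The left side equals

$$\mathbb E\langle x^*,w-m_0\rangle+\sum_{\ell<L}\mathbb E\langle x^*,\xi_\ell\rangle.$$

Jensen's inequality gives $\mathbb E\|P_{V_\ell}^\perp(w-m_\ell)\|\le2\mathbb E\varepsilon_\ell$. So the first term is at most $2\mathbb E\varepsilon_0$. By nesting, we also get

$$\mathbb E\|P_{V_{\ell+1}}^\perp\xi_\ell\|\le2\mathbb E\varepsilon_\ell+2\mathbb E\varepsilon_{\ell+1}.$$

With $S=\mathbb Exx^\top$, Pinsker's inequality gives $\mathbb E\|m_\ell-m_L\|_S^2\le2I_\ell$. Hence $\mathbb E\|\xi_\ell\|_S^2\le4(I_\ell+I_{\ell+1})$. Apply Lemma 1 to $(x^*,\xi_\ell)$ with $V=V_{\ell+1}$ and $d=2^{\ell+1}$. Its square-root term is at most

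$$4\sqrt{\Lambda2^\ell(I_\ell+I_{\ell+1})}\le8\Lambda\Delta+\frac{2^\ell(I_\ell+I_{\ell+1})}{2\Delta}.$$

Sum over $\ell$, using $I_L=\varepsilon_L=0$ and $L\le\Lambda$. ∎

**Proof of Theorem 1.** For (a), apply Lemma 2 to the posterior in each round. By the chain rule, the expected information terms at level $\ell$ sum to at most $H(z_\ell(w))\le\mathbb E\log(1/q_\ell(z_\ell(w)))$. The residual terms sum to $12T\,\mathbb E\varepsilon_\ell$.

For (b), use the variables $p(x)$ and $p(x)q'_\ell(z\mid x,y)$, and require $q'_\ell\ge\gamma$ for a small $\gamma>0$. These variables range over a compact convex set. For each $w$, the left side of (1) minus the right side is continuous and convex in them, because $(p,v)\mapsto p\log(p/v)$ is convex.

Let $\nu$ be any finitely supported distribution of $w$. Take $p$ from Lemma 2. Take $q'_\ell$ to be $\gamma$ plus $1-\gamma|\mathcal Z_\ell|$ times the $\nu$-posterior of $z_\ell(w)$ given $(x,y)$. The $\nu$-average of the expected log-ratio in (1) is then at least $I_\ell+\log(1-\gamma|\mathcal Z_\ell|)$, since the remaining term is a KL divergence. So by Lemma 2, (1) holds on $\nu$-average, for a small enough $\gamma$ that does not depend on $\nu$.

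The minimax theorem now gives a solution of (1) for any finite set of $w$'s. Compactness gives a solution for all of $\mathbb B$; take the one of least norm.

Finally, sum (1) over the rounds at the true $w$ and take expectations. The log-ratios telescope to at most $\log(1/q_\ell(z_\ell(w)))$. ∎

**Proof of the upper bound in Theorem 2.** Fix $\varepsilon$ and put $G=\Gamma(\mathcal W,\varepsilon)+1$. For each $\ell<L$, choose $U_\ell$ and $z_\ell$ from the definition of $h_d$ with $d=2^{\ell-1}$. Let $V_\ell=U_0+\dots+U_\ell$. Then

$$\dim V_\ell<2^\ell,\qquad H(z_\ell(w))\le2G/2^\ell,\qquad\mathbb E\varepsilon_\ell(w)\le\varepsilon.\tag{3}$$

Let $q_\ell$ be the law of $z_\ell(w)$, after discarding null codewords, and let $\Delta=\sqrt{G/T}$. Then $\mathbb EB(w)\le C\Lambda^2(T\varepsilon+\sqrt{TG})$. Optimize over $\varepsilon$. ∎

## Appendix B. The Lower Bound

We work first with a tail version of $h_d$. Let $g(d,\varepsilon,\delta)$ be the least value of $\log M$, over $M\ge1$, for which some subspace $V$ with $\dim V<d$ and some points $z_1,\dots,z_M$ satisfy

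$$\Pr_{w\sim\mathcal W}\Big[\min_j\operatorname{dist}(w-z_j,V)>\varepsilon\Big]\le\delta.$$

**Proposition 1.** *Let $\mathcal W$ have an intercept, and put $b=R_T^*(\mathcal W)+\sqrt T$. For all $d>0$ and $0<\delta\le1$,*

$$d\cdot g\Big(d,\ \frac{C\Lambda^{5/2}b}{\delta T},\ \delta\Big)\le\frac{C\Lambda^{10}b^2}{\delta T}.$$

We may assume that $\mathcal W$ has finite support. To see this, round $w$ to a $T^{-2}$-net of the vectors in $\mathbb B$ with first coordinate $1/2$. Under any algorithm and menu rule, the two transcripts can be coupled to agree with probability at least $1-1/(2T)$. So regrets change by at most $3$, while covering radii change by at most $T^{-2}$.

### B.1. A Menu Rule That Prevents Collapse

A *decomposition* of $\mathcal W$ with parameters $(\delta_0,d_0,k,\kappa,\theta,\eta)$ consists of:

- a subspace $V$, for which we write $u=P_V^\perp w$;
- a finite-valued label $J\in\{0,1,2,\dots\}$, jointly distributed with $w\sim\mathcal W$, with $\Pr[J\ge1]=\delta_0$;
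- for each $j\ge1$, a subspace $E_j\subseteq V^\perp$ with $\dim E_j\ge k$, for which we write $A_j=P_{E_j}/\dim E_j$.

We require two properties.

**(D1)** $\mathbb E[A_J\mid J\ge1]\preceq\mathrm{Id}/d_0$.

**(D2)** For every $j\ge1$ and every subspace $F\subseteq V^\perp$ with $\operatorname{tr}(P_FA_j)\le\theta$,
$$\Pr[\operatorname{dist}(u,F)\le\eta\mid J=j]\le e^{-\kappa}.$$

**Lemma 3.** *Suppose that $\mathcal W$ has a decomposition with $\kappa\ge20$, $\theta^2d_0\ge400\Lambda$, and $\Delta:=200\Lambda b/(\delta_0T)\le\eta<1$. Then*

$$\theta^2d_0\,\min\{\kappa,\ \theta^2k/\Lambda\}\le C\Lambda^2b^2/(\delta_0T).$$

*Proof.* Set

$$r=\Big\lfloor\frac{\theta^2d_0}{400\Lambda}\Big\rfloor\ge1,\qquad I=\frac{\min\{\kappa,\theta^2k/\Lambda\}}{400},\qquad n_0=\Big\lfloor\frac{Ir}{\Delta^2}\Big\rfloor.$$

*State.* Treat $\omega=(w,J)$ as the unknown. The rule keeps a set of *live* values $\omega$, a subspace $F\subseteq V^\perp$, and a scale $s$, such that $\operatorname{dist}(u,F)\le s$ for every live $\omega$. Initially, live means $J\ge1$, and $F=\{0\}$, $s=1$.

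Let $\mu(\omega)$ be the posterior probability of $\omega$ divided by $\delta_0$ if $\omega$ is live, and zero otherwise. Let $\mu_0$ be its initial value. Write $\mu[f]=\sum_\omega\mu(\omega)f(\omega)$, and use the same notation for events.

*Pruning.* Before each round, repeat the following while $s>\eta$ and it is possible. Find $F'\subseteq V^\perp$ with $\dim F'\le4r$ and

$$\mu[\operatorname{dist}(u,F+F')>s/2]\le\mu[1]/(10\Lambda).$$

Kill the values $\omega$ in this event, replace $F$ by $F+F'$, and halve $s$. If $s\le\eta$, we say that the rule has *collapsed*. Since $\eta\ge1/T$, there are at most $\Lambda$ prunings in total. So $\dim F\le4r\Lambda$ throughout.

*Menus.* Consider the operator $M\mapsto\mu[\langle A_J,M\rangle A_J]$ on symmetric matrices with the Frobenius inner product. It is positive semidefinite, with trace $\mu[\|A_J\|_{\rm Fro}^2]\le\mu[1]/k$. Let $M_1,\dots,M_r$ be its top eigenvectors. Let $F'$ be spanned by:

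1. the posterior mean of $u$, and the vector $\mu[u]$;
2. the top $r$ eigenvectors of $\mu[(P_F^\perp u)(P_F^\perp u)^\top]$, viewed as an operator on $V^\perp$;
3. the $r$ vectors $\mu[\langle A_J,M_i\rangle u]$.

Then $\dim F'\le4r$. Let $Y=(V+F+F')^\perp$. The menu contains a *safe* item $(\Delta/4)e_1$, whose mean feedback is $\Delta/8$ for every user. Its other items, which we call *exploring*, are $\Delta/s$ times a $1/2$-net of the unit sphere of $Y$. All items lie in $\mathbb B$, because $s>\eta\ge\Delta$.

The rule stops after a collapse, or once $n_0$ exploring items have been played. From then on it offers only $\{0\}$, and we freeze its state. The rule depends only on the history.

*Evolution of $\mu$.* The safe item gives no information. For an exploring item $x$, the vectors in item 1 ensure that $y$ is a fair coin given the history, and that $\mu[\langle x,w\rangle]=0$. So the update is

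$$\mu(\omega)\leftarrow\mu(\omega)(1+y\langle x,w\rangle),$$

and it preserves $\mu[1]$. Only pruning reduces the mass, so $0.9\le\mu[1]\le1$ throughout. The matrix in item 2 has trace at most $s^2$, which gives

$$\mu[\langle x,w\rangle^2]\le\Delta^2/r.\tag{4}$$

*Two potentials.* Define

$$\Phi=\|\mu[A_J]\|_{\rm Fro}^2,\qquad\Omega=\mu\big[\log(1+\mu/\mu_0)\big].$$

Pruning increases neither. For $\Phi$, this holds because the $A_j$ are positive semidefinite. Initially $\Omega=\log2$, and $\Phi\le1/d_0$ by (D1).

An exploring item increases $\Phi$ in expectation by $\|Z\|_{\rm Fro}^2$, where $Z=\mu[\langle x,w\rangle A_J]$. By item 3, $Z$ is orthogonal to $M_1,\dots,M_r$. Hence $\mu[\langle A_J,Z\rangle^2]\le\|Z\|_{\rm Fro}^2/(kr)$. Cauchy–Schwarz and (4) give

$$\|Z\|_{\rm Fro}^2=\mu[\langle x,w\rangle\langle A_J,Z\rangle]\le\frac{\Delta}{\sqrt r}\cdot\frac{\|Z\|_{\rm Fro}}{\sqrt{kr}}.$$

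So the expected increase in $\Phi$ is at most $\Delta^2/(kr^2)$.

For $\Omega$, note that $\varphi(t)=t\log(1+t)$ has second derivative at most $1/t$. Comparing with $t\log t$ gives, for $|z|\le1$,

$$\tfrac12\varphi(t(1+z))+\tfrac12\varphi(t(1-z))-\varphi(t)\le tz^2.$$

By (4), the expected increase in $\Omega$ is at most $\Delta^2/r$. At most $n_0$ exploring items are played, so the final values satisfy

$$\mathbb E\Phi\le\frac1{d_0}+\frac I{kr},\qquad\mathbb E\Omega\le\log2+I.\tag{5}$$

*Collapse is unlikely.* At a collapse, every live $\omega$ has $\operatorname{dist}(u,F)\le\eta$. Markov's inequality and Cauchy–Schwarz give

$$\mu[\operatorname{tr}(P_FA_J)>\theta]\le\sqrt{4r\Lambda\Phi}/\theta.$$

By (D2), the remaining live values have $\mu_0$-mass at most $e^{-\kappa}$. Splitting according to whether $\mu/\mu_0>e^{\kappa/2}$, their $\mu$-mass is at most $e^{-\kappa/2}+2\Omega/\kappa$. The total mass is at least $0.9$. Therefore, by (5) and Jensen's inequality,

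$$0.9\Pr[\text{collapse}]\le\sqrt{\frac{4r\Lambda}{\theta^2d_0}+\frac{4\Lambda I}{\theta^2k}}+e^{-10}+\frac{2(\log2+I)}\kappa<0.25.$$

So with probability at least $1/2$ there is no collapse.

*Regret.* Consider a round before the rule stops. An exploring item has posterior mean zero, so its conditional expected regret is at least $\Delta/8$.

Since pruning was impossible, $\|P_Yw\|>s/2$ with posterior probability at least $0.09\,\delta_0/\Lambda$. On that event some exploring item has mean feedback at least $\Delta/4$. So the safe item has conditional expected regret at least $0.09\,\delta_0\Delta/(8\Lambda)$.

Without a collapse, either $n_0$ exploring items are played or the rule runs for all $T$ rounds. Thus every algorithm has Bayes regret at least

$$\min\Big\{\frac{n_0\Delta}{16},\ \frac{T\delta_0\Delta}{200\Lambda}\Big\}=\min\Big\{\frac{n_0\Delta}{16},\ b\Big\}.$$

Since $R_T^*(\mathcal W)<b$, we get $n_0\Delta<16b$. Hence $Ir\le(n_0+1)\Delta^2\le17b\Delta$. Substituting the definitions of $I$, $r$ and $\Delta$ proves the lemma. ∎

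### B.2. Proof of Proposition 1

Let $\varepsilon=1200\Lambda^{5/2}b/(\delta T)$ and $h=g(d,\varepsilon,\delta)$, and assume $h>0$. Suppose first that $d\ge d_1:=C_1\Lambda^4$, for a large constant $C_1$.

**Choosing a scale.** For $0\le i<\Lambda$, put

$$f(i)=g\big(d(1-i/\Lambda),\ 2^i\varepsilon,\ \delta(1-i/\Lambda)\big).$$

Then $f(0)=h$, and $f(\Lambda-1)=0$ because the radius is at least $1$.

Suppose that $\gamma:=f(i)-f(i+1)>0$. Set $\sigma=2^i\varepsilon<1$ and $\delta_0=\delta/\Lambda$. Take a subspace $V$ and centers attaining $f(i+1)$, and partition the covered support points into *cells* by center. Each cell has radius at most $2\sigma$ modulo $V$. We have the following property.

> $(*)$ Delete any support points of total mass at most $\delta_0$, and take any $V'$ with $\dim V'\le d/\Lambda$. Then the remaining points of some cell cannot be covered, modulo $V+V'$, by fewer than $e^\gamma$ balls of radius $\sigma$.

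Otherwise, combining these covers would contradict the definition of $f(i)$.

We use $(*)$ to build a *family* on the undeleted points. A family is a finite mixture of uniform distributions on sets $S_j$, with subspaces $E_j$, that satisfies (D1) and (D2).

**Case 1: $h\ge40\Lambda^2$.** Choose $i$ with $\gamma\ge h/\Lambda$, and set

$$\kappa=\frac\gamma{2\Lambda},\quad\tau=\frac\sigma{\sqrt{8\Lambda}},\quad\eta=\frac\tau2,\quad\theta=\frac1{256\Lambda},\quad k=\frac\gamma4,\quad d_0=\frac d\Lambda.$$

Given $V'\subseteq V^\perp$ of dimension at most $d_0$, let $E=(V+V')^\perp$. By $(*)$, some cell contains a set $S$ of at least $e^\gamma$ points whose projections onto $E$ are more than $\sigma$ apart.

Refine $(S,E)$ as follows. Suppose that some affine subspace of $E$, of dimension at most $\frac12\dim E$, is within $\tau$ of $P_Ew$ for at least an $e^{-\kappa}$ fraction of $w\in S$. Keep only those points, replace $E$ by the direction space of that affine subspace, and repeat.

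Each step reduces squared projected distances by at most $4\tau^2$. So through $\Lambda$ steps, $S$ retains at least $e^{\gamma/2}$ points, whose projections are more than $\sigma/\sqrt2$ apart. In particular $E\ne\{0\}$. Since the dimension halves at each step, the process stops within $\Lambda$ steps. The projected points lie in a ball of radius $2\sigma$, so a volume comparison gives $e^{\gamma/2}\le(1+4\sqrt2)^{\dim E}$. Hence $\dim E\ge k$.

To check (D2), let $F\subseteq V^\perp$ satisfy $\|P_EP_F\|_{\rm Fro}^2\le\theta\dim E$. By the singular value decomposition, $P_EP_F=Q_1+Q_2$, where $Q_1$ has range in $E$ and rank at most $\frac12\dim E$, and $\|Q_2\|\le\sqrt{2\theta}$. Let $z\in V^\perp$ be the projected center of the cell. If $\operatorname{dist}(u,F)\le\eta$, then

$$P_Ew=P_EP_Fz+Q_1(u-z)+Q_2(u-z)+P_E(u-P_Fu).$$

The last two terms have total norm at most $2\sigma\sqrt{2\theta}+\eta=\tau$. So $P_Ew$ is within $\tau$ of the affine subspace $P_EP_Fz+\operatorname{range}Q_1$. Because refinement has stopped, this holds for less than an $e^{-\kappa}$ fraction of $S$.

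Starting from $V'=\{0\}$, produce such a pair $(S_j,E_j)$, add $E_j$ to $V'$, and repeat until $\dim V'>d_0$. The $E_j$ are mutually orthogonal. Weight $S_j$ in proportion to $\dim E_j$. The average of the $A_j$ is then $P_{V'}/\dim V'$, which gives (D1).

**Case 2: $h<40\Lambda^2$.** Choose $i$ with $f(i)>0=f(i+1)$, so that there is one cell. Adjoin its center to $V$, so that $\|u\|\le2\sigma$ on the cell. Set

$$k=d_0=\lfloor d/\Lambda\rfloor,\qquad\kappa=20,\qquad\theta=e^{-20}/16,\qquad\eta=\sigma/2.$$

Apply $(*)$ repeatedly, with $V'$ spanned by the center and the points already chosen. This gives $k$ points whose projections $u_1,\dots,u_k$ have Gram–Schmidt unit vectors $v_j$ satisfying $\langle v_j,u_j\rangle>\sigma$. Let $S$ consist of these points, and let $E$ be the span of the $u_j$. Then (D1) is immediate.

If $\operatorname{tr}(P_FP_E)\le\theta k$, then at most $16\theta k=e^{-\kappa}k$ indices have $\|P_Fv_j\|>1/4$. For every other index,

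$$\operatorname{dist}(u_j,F)\ge\langle v_j,u_j\rangle-\langle P_Fv_j,u_j\rangle>\sigma/2.$$

This proves (D2).

**From families to a decomposition.** In either case, subtract multiples of families from $\mathcal W$, one at a time. Each time, take the largest multiple that keeps the remainder nonnegative and the total subtracted mass at most $\delta_0$.

Until that total reaches $\delta_0$, the exhausted points have mass less than $\delta_0$. So $(*)$ supplies a new family on the other points. Each step exhausts a point or reaches the total, so the process ends. Let $J$ name the set $S_j$ from which $w$ is drawn, with $J=0$ on the remainder. Property (D1) survives mixing, so this is a decomposition.

**Applying Lemma 3.** In both cases $\kappa\ge20$ and $\eta\ge\varepsilon/(6\sqrt\Lambda)=200\Lambda b/(\delta_0T)$. Also $\theta^2d_0\ge400\Lambda$ when $C_1$ is large.

In Case 1, the lemma gives $(d/\Lambda^3)(h/\Lambda^4)\le C\Lambda^3b^2/(\delta T)$. In Case 2, it gives $d\le C\Lambda^4b^2/(\delta T)$, and we have $h<40\Lambda^2$. Both imply $dh\le C\Lambda^{10}b^2/(\delta T)$.

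Finally, let $d<d_1$. Covering the unit ball of the subspace that attains $g(d_1,\varepsilon,\delta)$ gives

$$g(d,2\varepsilon,\delta)\le g(d_1,\varepsilon,\delta)+d_1\log(3T).$$

Since $b^2\ge T$, the proposition follows in this case too. ∎

### B.3. Proof of the Lower Bound in Theorem 2

Fix $d\le D$, since $h_d=0$ for larger $d$. For $i=1,\dots,\lceil\log_2T\rceil$, apply Proposition 1 with $\delta=2^{-i}$ and dimension $d/(2\Lambda)$. We obtain subspaces $U_i$ and covers, with radii $\varepsilon_i$ and log-sizes $g_i$ satisfying

$$\varepsilon_i\le C\Lambda^{5/2}2^ib/T,\qquad g_i\le C\Lambda^{11}2^ib^2/(dT).$$

If $d\ge2\Lambda$ and $g_i=0$, adjoin the single center to $U_i$ and replace that center by $0$. The sum $V=\sum_iU_i$ has dimension less than $d$.

Let $z(w)$ be a center covering $w$ in the first cover that contains it, or $0$ if there is none. Cover $i$ is used with probability at most $2^{1-i}$, and no cover is used with probability at most $1/T$. Hence

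$$\mathbb E\operatorname{dist}(w-z(w),V)\le C\Lambda^{7/2}b/T.$$

To bound the entropy, give the codeword $0$ weight $1-1/(2D)$. Divide the remaining weight equally among the covers, and equally within each cover. Comparing with these weights gives

$$H(z(w))\le\frac1D+\sum_i2^{1-i}(g_i+C\Lambda),$$

where the sum omits the covers whose center was replaced. For each remaining cover, either $g_i\ge\log2$ or $d<2\Lambda$. Therefore $d\,H(z(w))\le C\Lambda^{13}b^2/T$.

This holds for every $d$ with the same distortion bound. So $\Psi_T(\mathcal W)\le C\Lambda^7b$. ∎

## Appendix C. Learning from Profiles

**Proof of Theorem 3(a).** We first associate a hierarchy with each candidate. At every level, give the codeword $w_j$ weight $e^{-\lambda_j}$. At levels $\ell<a$, also include $w_j+v$, with weight $e^{-\lambda_j-4\Lambda2^a}$, for each $v$ in a $1/T$-net of the radius-2 ball of $V_a$.

The net has at most $(5T)^{2^a}$ points. So the weights sum to at most $e^{-1/D}+1/(8D)+1/(8D)\le1$, and normalizing them only shortens the codes. Let $z_\ell(w)$ minimize the level-$\ell$ term of $B(w)$. By Theorem 1(b), Algorithm 1 has regret at most $\operatorname{cost}(w)$.

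The cost is $24TL$-Lipschitz in the projections $(P_{V_\ell})$, in the maximum operator norm. So the set in step 1 of Algorithm 2 has log-size $O(D^2\Lambda^2)$. Condition on $w_1,\dots,w_n$. By Hoeffding's inequality and a union bound, the selected candidate has expected cost within

$$1+CT\sqrt{D^2\Lambda^2/n}\le C\Lambda\sqrt T$$

of the best. It remains to exhibit a good candidate.

Let $b=\Psi_T(\mathcal W)+\sqrt T$. Take a hierarchy satisfying (3) with $T\varepsilon+\sqrt{TG}\le Cb$, and write $H_\ell=H(z_\ell(w))$. For the analysis, extend $w_1,w_2,\dots$ to an infinite independent sequence. Let $J_\ell$ be the first $j$ with $z_\ell(w_j)=z_\ell(w)$.

Given $w$, the index $J_\ell$ is geometric, so Jensen's inequality gives $\mathbb E\log J_\ell\le H_\ell$. Also, $w_{J_\ell}$ has law $\mathcal W$. Consequently

$$\mathbb E\lambda_{J_\ell}\le\frac1D+4\Lambda H_\ell,\qquad\Pr[J_\ell>n]\le\frac{H_\ell}{\log n},\qquad\mathbb E\operatorname{dist}(w-w_{J_\ell},V_\ell)\le2\varepsilon.$$

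Fix $a$. If $J_\ell>n$ for some $\ell\ge a$, bound the cost by $2T$. This has probability at most $4G/(2^a\log n)$, and probability zero if $a=L$. Otherwise, use the profile $J_\ell$ at each level where $J_\ell\le n$, and use (2) with $j=J_a$ at the other levels. By (3),

$$\mathbb E\operatorname{cost}(w)\lesssim\Delta T+\frac G\Delta\Big(1+\frac{2^a}{\log n}\Big)+T\varepsilon+1+\frac{TG}{2^a\log n}\mathbf 1_{a<L}.$$

Choose the best dyadic $\Delta$. If it would exceed $1$, use the trivial bound $2T$ instead. We obtain

$$\mathbb E\operatorname{cost}(w)\lesssim b\sqrt{1+\frac{2^a}{\log N}}+\frac{b^2}{2^a\log N}\mathbf 1_{a<L}.$$

Taking $2^a$ near $(b^2/\log N)^{1/3}$, clipped to $[1,2^L]$, gives the first term of the minimum in $\rho$. Taking $a=L$ gives the second. Using (2) at all levels with $a=L$ and $j=1$ gives $D\sqrt T$. The bound $T$ is trivial. ∎

**Lemma 4.** *Let $\mathcal W$ have an intercept. Suppose that its marginal on some $K$ coordinates is at least $\delta$ times the uniform distribution on the ball of radius $1/2$. Then*

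$$R_T^*(\mathcal W)+\sqrt T\gtrsim\min\{\delta T,\ K\sqrt{\delta T}\}.$$

*Proof.* Assume $K\ge2$, since the case $K=1$ is trivial. If $\dim V<K/2$, then $V^\perp$ contains a subspace $Y$ of these $K$ coordinates with dimension $m>K/2$.

Let $\mathbb B_m$ denote the unit ball in dimension $m$, so that $\mathbb B_m\times\mathbb B_{K-m}\subseteq\sqrt2\,\mathbb B_K$. Under the uniform distribution, the probability that $P_Yw$ lies in a given ball of radius $1/16$ is therefore at most $8^{-m}2^{K/2}\le2^{-K}$. Hence $g(K/2,1/16,\delta/2)\ge(K-1)\log2$.

In Proposition 1, either the radius exceeds $1/16$ or this lower bound applies. The two alternatives give the two terms of the minimum. ∎

**Proof of Theorem 3(b).** We bound the two summands of $\rho(b)$ separately.

For the summand $b$, take $\mathcal U_K$ with $K=\lfloor cb/\sqrt{\Lambda T}\rfloor$. A net of radius $1/(2T)$ shows that $\Psi_T(\mathcal U_K)\le b$ for small $c$. By Lemma 4, even a learner who knows the population has $R+\sqrt T\gtrsim b$ under a suitable menu rule.

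For the other summand, set

$$K=\Big\lfloor\min\Big\{D-1,\ \sqrt T,\ \Big(\frac{b^2}{\log N}\Big)^{1/3}\Big\}\Big\rfloor,\qquad\delta T=\min\Big\{T,\ \frac{cb^2}{K\log N}\Big\}.$$

We may assume $cK^2\ge1$, since otherwise the minimum in $\rho(b)$ is $O(\sqrt T)$. Then $\delta T\ge cK^2\ge1$.

Draw $2N$ independent points from $\mathcal U_K$. Let $\mathcal W$ put mass $1-\delta$ on $e_1/2$ and spread mass $\delta$ equally over these points. Then $H(w)\le C\delta\log N$, and $h_d=0$ for $d>K+1$. For small $c$, every such population therefore satisfies

$$\Psi_T(\mathcal W)\le C\sqrt{\delta TK\log N}\le b.$$

The $N$ profiles reveal at most half of the points. Given the profiles, the law of the new user is thus at least $\frac12\overline{\mathcal W}$, where $\overline{\mathcal W}$ is the mixture of $e_1/2$ and $\mathcal U_K$ with weights $1-\delta$ and $\delta$.

Use a menu rule that forces regret at least $\frac12R_T^*(\overline{\mathcal W})$ on $\overline{\mathcal W}$. Regret is nonnegative, so the learner's regret, averaged over $\mathcal W$, is at least $\frac14R_T^*(\overline{\mathcal W})$. By Lemma 4, some realization of $\mathcal W$ has

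$$R+\sqrt T\gtrsim K\sqrt{\delta T}\gtrsim\min\Big\{K\sqrt T,\ b\sqrt{K/\log N}\Big\}.$$

For each of the three possible values of $K$, this is at least a constant times the minimum in $\rho(b)$. ∎
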